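\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pe}{\mathcal{P}_{\mathrm{e}}}
\newcommand{\Pd}{\mathcal{P}_{\mathrm{d}}}
\newcommand{\Pf}{\mathcal{P}^{*}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{The Two-stage Coding Condition at Equality:\\ Reversible Inputs and Exact Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kittichokechai, Oechtering, and Skoglund found the capacity of a discrete
memoryless channel with action-dependent states, known noncausally at the
encoder, when the decoder must recover the channel input along with the
message. Their formula admits only input distributions that satisfy a
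\emph{two-stage coding condition}, an inequality which is tight whenever it
is active. We ask whether the condition is sufficient when it holds with
equality. To answer this, we determine the capacity for all finite alphabets
under an arbitrary closed convex constraint on the joint type of action,
state, and input, such as a state-dependent cost.

If the input can change the state-averaged output distribution, the condition
is sufficient. Otherwise, as in a memory with a rewrite option, it is only the
fractional relaxation of a combinatorial condition. The distributions
attainable with vanishing block error probability are then given by the
intersection of two \emph{exact-cover polytopes}, one for the encoder and one
for the decoder, and tail-biting trellis codes attain them. The unconstrained
capacity formula remains valid. Under a cost constraint, however, the capacity
can be zero where the formula gives one bit, and it is NP-hard to tell
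capacity zero from capacity one. For $0\le\epsilon<1$, the formula gives the
$\epsilon$-capacity of every channel under every such constraint if and only
if $\epsilon\ge 1/2$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A memory is often written in two passes, the second of which is chosen after
the outcome of the first has been read. Weissman \cite{Weissman} modeled this
by letting an action sequence generate the states of a Gel'fand--Pinsker
channel \cite{GP}. A reader may also want to know exactly what was done in the
second pass. The requirement that the decoder recover the channel input was
introduced for information embedding, under a distortion constraint between
state and input, by Sumszyk and Steinberg \cite{SS}.

Kittichokechai, Oechtering, and Skoglund \cite{KOS} combined the two models and
called the requirement \emph{reversible input}. With action $A$, state $S$,
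input $X$, and output $Y$, their capacity is the maximum of
$I(A,X;Y)-I(X;S|A)$ subject to the \emph{two-stage coding condition}
\begin{equation}\label{eq:cond}
 I(X;Y|A)-I(X;S|A)\ \ge\ 0 .
\end{equation}
They interpret \eqref{eq:cond} as necessary and sufficient for conveying the
input sequence. A condition of the same form appears in the work of Choudhuri
and Mitra on state communication \cite{CM}, and a related problem with costs
and common reconstruction is treated by Ahmadi and Simeone \cite{AS}.

The coding scheme of \cite{KOS} needs strict inequality in \eqref{eq:cond},
while \cite[Prop.~2]{KOS} shows that an active condition is met with equality.
Usually a small perturbation reconciles the two. In the rewrite channel of
\cite[Example~1]{KOS}, which is the example given there of an active
condition, this is impossible: no input distribution satisfies
\eqref{eq:cond} strictly. It is therefore natural to ask which distributions
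on the boundary of \eqref{eq:cond} can really be used by a code.

Earlier work gives little reason to expect a difficulty. In a related problem
of empirical coordination, Le Treust \cite[Th.~III.1]{LeTreust} treats the case
of equality separately and finds the whole boundary achievable. Refined
analyses of Gel'fand--Pinsker coding \cite{Scarlett}, \cite{LiLi} describe
losses of order $\sqrt n$ caused by fluctuations of information densities.
On the channels of interest here, the difference of information densities
behind \eqref{eq:cond} is identically zero at equality, so it does not fluctuate.

In this work we show that the boundary is nevertheless not always achievable,
and we find its achievable part for every finite-alphabet channel. As in
\cite{CPC}, we prescribe the joint type of the sequences; more generally, we
confine it to a closed convex set, which includes cost and distortion
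constraints. Call a channel \emph{critical} if, for each action, an input chosen
without looking at the state has no effect on the output distribution. For a
channel that is not critical, \eqref{eq:cond} is sufficient. For a critical
channel, each input splits the states and outputs into matched blocks, which we
call tiles. Condition \eqref{eq:cond} says that the input distribution is a
\emph{fractional} exact cover of the states and of the outputs by tiles. We
prove that it is attainable with vanishing error probability if and only if it
is a mixture of exact covers of the states and also a mixture of exact covers of
the outputs. The two mixtures may differ. Without actions, a critical channel
has capacity zero and the distinction costs no rate. With actions it can cost
the entire capacity. We also show that $1/2$ is the smallest error probability
at which \eqref{eq:cond} is sufficient for all channels.

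The proofs use several known ideas. Tiles are the common parts of G\'acs and
K\"orner \cite{GK}, taken one input at a time, and the converse uses
Witsenhausen's theorem on maximal correlation \cite{Wits}. The code combines
tail-biting \cite{MaWolf} with synchronization in labeled graphs, as in
symbolic dynamics \cite{LM}. The result at error probability $1/2$ uses the
exponential races of correlated sampling \cite{KT} and Poisson matching
\cite{LA}. The boxes in our smallest example have recently been studied as a
covering problem, in which overlaps are allowed \cite{KW}, \cite{BJ}.

Section~\ref{sec:main} contains the formulation, the results, and two examples.
Section~\ref{sec:disc} interprets the results, and Section~\ref{sec:concl}
concludes. Detailed proofs are in the appendices.

\textit{Notation}: All alphabets are finite, logarithms are to base two, and
$h$ is the binary entropy function. We write $[N]=\{1,\dots,N\}$, and $s_{-i}$
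for $s^n$ with its $i$th symbol removed. The distance $d$ between pmfs is total
variation. The mutual information across a channel $Q$ with input pmf $P_A$ is
$I(P_A,Q)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Channel Coding with Reversible Input Under a Constraint}\label{sec:main}

We first define the problem and the polytopes in which the answer is expressed.
We then state the two main theorems, derive some consequences, and give examples.

\subsection{Problem Formulation and Main Results}

The states are generated from the actions by a memoryless channel $P(s|a)$, and
the outputs by a memoryless channel $W(y|a,s,x)$. This is the model of
\cite[Sec.~III and Remark~2]{KOS}. Two-sided state information is included by
taking $S=S_e$ and letting $Y$ stand for $(Y,S_d)$.

\begin{definition}
A code of length $n$ with message set $\mathcal M$ consists of an action encoder
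$f_{\rm A}:\mathcal M\to\mathcal A^n$, a channel encoder
$f_{\rm X}:\mathcal M\times\mathcal S^n\to\mathcal X^n$, and decoders
$g_{\rm M}:\mathcal Y^n\to\mathcal M$ and $g_{\rm X}:\mathcal Y^n\to\mathcal X^n$.
The message $M$ is uniform, and the decoder outputs are $\hat M$ and $\hat X^n$.
\end{definition}

A \emph{constraint} is a nonempty closed convex set $\K$ of pmfs on
$\mathcal A\times\mathcal S\times\mathcal X$. A single point prescribes the input
distribution. A cost function $c$ gives the constraint
$\K_\Gamma=\{E\,c(A,S,X)\le\Gamma\}$.

\begin{definition}
Let $\hat\nu$ be the joint type of $(A^n,S^n,X^n)$. A code \emph{fails} at
tolerance $\delta$ if $(\hat M,\hat X^n)\ne(M,X^n)$ or $d(\hat\nu,\K)>\delta$.
For $0\le\epsilon<1$, a rate $R\ge0$ is \emph{$\epsilon$-achievable} if for
every $\delta>0$ and all large $n$ some code has
$\frac1n\log|\mathcal M|\ge R-\delta$ and fails at tolerance $\delta$ with
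probability at most $\epsilon+\delta$. The supremum of these rates is
$C_\epsilon(\K)$, and $C_0(\K)$ is the \emph{capacity}.
\end{definition}

An \emph{input distribution} is a pmf of the form
$\nu(a,s,x,y)=P_A(a)P(s|a)P_{X|A,S}(x|a,s)W(y|a,s,x)$. We write $\nu\in\K$ if its
$(A,S,X)$-marginal lies in $\K$. Put
\[
 J(\nu)=I(A,X;Y)-I(X;S|A),\qquad \Delta(\nu)=I(X;Y|A)-I(X;S|A).
\]
The formula of \cite[Th.~2]{KOS}, with the constraint added, is
\begin{equation}\label{eq:Cstar}
 C^*(\K)=\max\{J(\nu):\ \nu\in\K,\ \Delta(\nu)\ge0\}.
\end{equation}
A maximum or supremum over the empty set is $-\infty$.

\begin{definition}
Let $\mu_{a,x}(s,y)=P(s|a)W(y|a,s,x)$. The channel is \emph{critical} if
$\sum_s\mu_{a,x}(s,y)$ does not depend on $x$ for any $(a,y)$. This sum is then
denoted by $Q(y|a)$.
\end{definition}

Consider a critical channel and an action $a$. Let $\mathcal S_a$ and
$\mathcal Y_a$ be the supports of $P(\cdot|a)$ and $Q(\cdot|a)$. For each input
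$x$, form the bipartite graph on $\mathcal S_a$ and $\mathcal Y_a$ whose edges
are the pairs with $\mu_{a,x}(s,y)>0$.

\begin{definition}
A \emph{tile} for the action $a$ is a triple $t=(x_t,B_t,D_t)$, where
$B_t\subseteq\mathcal S_a$ and $D_t\subseteq\mathcal Y_a$ are the two sides of a
connected component of the graph of the input $x_t$. A set of tiles is an
\emph{encoder cover} if each $s\in\mathcal S_a$ lies in $B_t$ for exactly one of
its members. It is a \emph{decoder cover} if each $y\in\mathcal Y_a$ lies in
$D_t$ for exactly one of its members, and a \emph{common cover} if it is both.
The convex hulls of the indicator vectors of the encoder covers and of the
decoder covers are $\Pe(a)$ and $\Pd(a)$.
\end{definition}

The tiles of any one input form a common cover, so $\Pe(a)\cap\Pd(a)$ is not
empty. It is contained in the polytope $\Pf(a)$ of \emph{fractional covers},
which consists of the nonnegative weights $w$ on tiles such that
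\begin{equation}\label{eq:frac}
 \sum_{t:\,s\in B_t}w(t)=1\quad(s\in\mathcal S_a),\qquad
 \sum_{t:\,y\in D_t}w(t)=1\quad(y\in\mathcal Y_a).
\end{equation}
For a weight vector $w$, let $\nu_{a,w}(s,x,y)=w(t)\,\mu_{a,x}(s,y)$, where $t$ is
the tile of $x$ that contains the edge $(s,y)$, and let it be zero off the
edges. This is a pmf if either set of equations in \eqref{eq:frac} holds. Given
$P_A$ and weights $w_a\in\Pf(a)$, we obtain the input distribution
\begin{equation}\label{eq:gen}
 \nu(a,s,x,y)=P_A(a)\,\nu_{a,w_a}(s,x,y).
\end{equation}

\begin{lemma}\label{lem:frac}
On a critical channel, every input distribution has $\Delta(\nu)\le0$. Equality
holds if and only if $\nu$ has the form \eqref{eq:gen} with $w_a\in\Pf(a)$ for
all $a$. In that case $J(\nu)=I(P_A,Q)$.
\end{lemma}

\begin{IEEEproof}
Condition on an action $a$ of positive probability. Let $V(x|s)$ and $U(x|y)$ be
the conditional pmfs of $X$, defined arbitrarily on null events. By criticality,
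$\mu_{a,x}(s,y)U(x|y)$ is a pmf in $(s,x,y)$, and
\[
 I(X;Y)-I(X;S)=H(X|S)-H(X|Y)
 =-D\big(\mu_{a,x}(s,y)V(x|s)\,\big\|\,\mu_{a,x}(s,y)U(x|y)\big).
\]
This is at most zero, with equality if and only if $V(x|s)=U(x|y)$ on every edge
of every graph. The common value is then constant on each tile, and
\eqref{eq:frac} expresses that $V$ and $U$ sum to one. Conversely, under
$\nu_{a,w}$ with $w\in\Pf(a)$, the output has pmf $Q(\cdot|a)$, and both
conditional pmfs equal $w(t)$ on the tile $t$. Finally, $J=I(A;Y)+\Delta$.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Let $\K$ be any constraint.
\begin{enumerate}
\item[(a)] If the channel is not critical, then $C_\epsilon(\K)=C^*(\K)$ for
$0\le\epsilon<1$.
\item[(b)] If the channel is critical, then
\begin{equation}\label{eq:main}
 C_0(\K)=\max I(P_A,Q),
\end{equation}
where the maximum is over all $P_A$ and all weights
\begin{equation}\label{eq:true}
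 w_a\in\Pe(a)\cap\Pd(a),\qquad a\in\mathcal A,
\end{equation}
for which the distribution \eqref{eq:gen} lies in $\K$. The same maximum over
$w_a\in\Pf(a)$ equals $C^*(\K)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We outline part (b); the full proof is in Appendices~\ref{app:upper}
and~\ref{app:main}. The actions carry the message. For the second stage, write
$w_a$ as an average of $N$ encoder covers and as an average of $N$ decoder covers.
Build a trellis with $N$ nodes per level, in which the edges leaving a node form an
encoder cover and the edges entering a node form a decoder cover. The states
drive the trellis forward and the outputs drive it backward. Unless time sharing
already suffices, a random trellis forgets its starting node in both directions.
Each terminal then finds exactly one closed path, and the two paths coincide.

For the converse, we show that a reliable encoder almost never changes its input
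sequence when one state symbol is moved within its tile. Fixing all the other
state symbols therefore exhibits an encoder cover. The same argument for the
channel run backward exhibits a decoder cover.
\end{IEEEproof}

Taking $\K$ to be a single point answers our question: on a critical channel, an
input distribution can be used with vanishing error probability exactly when it
has the form \eqref{eq:gen} with weights satisfying \eqref{eq:true}. The next theorem
shows how much error must be tolerated for \eqref{eq:cond} to be enough.

\begin{theorem}\label{th:half}
\begin{enumerate}
\item[(a)] For every channel and every constraint, $C_\epsilon(\K)=C^*(\K)$ for
$1/2\le\epsilon<1$.
\item[(b)] For every $0\le\epsilon<1/2$ there are a channel and a cost constraint
with $C_\epsilon(\K)=0$ and $C^*(\K)=1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For (a), each terminal selects the first compatible sequence of tiles in a shared
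random order. For (b), we use a family of channels from Example~1. See
Appendix~\ref{app:half}.
\end{IEEEproof}

\subsection{Other Results}

The following corollaries give cases in which \eqref{eq:Cstar} is the capacity.
The first confirms \cite[Th.~2]{KOS} for critical channels, which the
achievability proof given there does not reach.

\begin{corollary}\label{cor:free}
If there is no constraint, or a single cost constraint whose cost depends only on
$(a,x)$, then $C_0(\K)=C^*(\K)$. Without a constraint, a critical channel has
capacity $\max_{P_A}I(P_A,Q)$.
\end{corollary}

\begin{IEEEproof}
In Theorem~\ref{th:main}(b), use for each action the common cover formed by the
tiles of a cheapest input.
\end{IEEEproof}

A channel in which the second stage either keeps the result of the action or
repeats the action is critical. Hence a rewrite option that the reader must be
able to trace never increases the unconstrained capacity. This explains the value
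$0.5310\approx1-h(0.1)$ found numerically in \cite[Example~1]{KOS}.

\begin{corollary}\label{cor:binary}
If $|\mathcal X|=2$, then $C_0(\K)=C^*(\K)$ for every constraint.
\end{corollary}

\begin{IEEEproof}
Let the channel be critical, $\mathcal X=\{0,1\}$, and $w\in\Pf(a)$. Draw $\theta$
uniformly from $(0,1)$. Select the tiles of input $0$ with $w(t)>\theta$ and the
tiles of input $1$ with $w(t)\ge1-\theta$. Each state and each output lies in one
tile of each input, and their two weights sum to one. So the selection is a common
cover, and the mean of its indicator vector is $w$.
\end{IEEEproof}

Next, suppose that the channel encoder can also pass one index
$\ell=\ell(M,S^n)\in[L_n]$ per block to the decoders. We call this a \emph{link of
size} $L_n$.

\begin{proposition}\label{prop:link}
If $L_n\to\infty$, however slowly, and $\log L_n=o(n)$, then the capacity with the
link is $C^*(\K)$ for every channel and every constraint.
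\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:half}.
\end{IEEEproof}

\subsection{Examples}

The first example shows that \eqref{eq:true} can be stricter than the two-stage
coding condition. The second shows that it can allow more than time sharing
between common covers.

\emph{Example 1: Refreshing a Cell Within a Window}\\
Let $\Omega$ be a finite set of programmed levels, and let $\mathcal X$ be a
nonempty family of nonempty subsets of $\Omega$, called windows. Action $0$ leaves
the cell blank, so that $S=Y=0\notin\Omega$. Action $1$ makes $S$ uniform on
$\Omega$. If $S\in X$, the cell is refreshed, and $Y$ is drawn uniformly from $X$.
Otherwise $Y=S$. A programmed cell that is not refreshed costs one unit:
$c=1\{s\in\Omega\setminus x\}$.

Every input preserves the uniform pmf on $\Omega$. Thus the channel is critical and
$I(P_A,Q)=H(A)$. For $a=1$, the tiles of $x$ are the window itself, with $B_t=D_t=x$,
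and the singletons outside it. A cover consists of disjoint windows, which are free,
and singletons, which are charged. Any nonempty family of disjoint windows can be
completed to a cover by singleton tiles of one of its members. Let $\gamma$ be the
smallest fraction of $\Omega$ that such a family leaves uncovered.
Theorem~\ref{th:main} gives
\begin{equation}\label{eq:window}
 C_0(\K_\Gamma)=\max\{h(\alpha):\ 0\le\alpha\le1,\ \alpha\gamma\le\Gamma\},
 \qquad\Gamma\ge0 .
\end{equation}
On the other hand, if each level lies in exactly $r$ windows, then weight $1/r$ on
every window is a fractional cover of cost zero, and $C^*(\K_\Gamma)=1$.

In the \emph{triangle channel}, $\Omega=\{1,2,3\}$ and the windows are the three
pairs. Here $\gamma=1/3$, so
\[
 C_0(\K_\Gamma)=h\big(\min\{3\Gamma,1/2\}\big),\qquad C^*(\K_\Gamma)=1 .
\]
Choosing at random one of the two windows that contain $S$ gives
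$I(X;S|A=1)=I(X;Y|A=1)=\log(3/2)$ at no cost. Yet a reliable code must miss,
asymptotically, a third of the programmed cells. By Corollary~\ref{cor:binary}, no
channel with fewer inputs has a gap. When the windows are the edges of a graph, the
conditions on cost-free weights that \eqref{eq:cond} overlooks are Edmonds' odd-set
inequalities for perfect matchings \cite{Edmonds}.

\begin{corollary}\label{cor:np}
Given a channel with rational transition probabilities and a $\{0,1\}$-valued cost,
it is NP-hard to distinguish $C_0(\K_0)=0$ from $C_0(\K_0)=1$.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:window}, $C_0(\K_0)$ is $1$ if some of the windows partition $\Omega$,
and $0$ otherwise. This is the NP-complete exact cover problem \cite{Karp}.
\end{IEEEproof}

The triangle channel also shows that the link in Proposition~\ref{prop:link} has to grow.

\begin{proposition}\label{prop:bounded}
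With a link of any fixed size $L$, the capacity of the triangle channel under $\K_0$
is still zero.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:bounded}.
\end{IEEEproof}

\emph{Example 2: Exchanging Address and Content}\\
Consider a single action. The state and the output are pairs of bits, viewed as maps
$\{0,1\}\to\{0,1\}$, and the state is uniform. The input $x=(u,v)\in\{0,1\}^2$ sets
$Y(v)=S(u)\oplus u\oplus v$ and makes the other output bit a fresh fair bit. The cost
is $1\{S(u)\ne v\}$. The output is uniform for every input, so the channel is critical.

The two tiles of $(u,v)$ have $B_t=\{s:s(u)=b\}$ and
$D_t=\{y:y(v)=b\oplus u\oplus v\}$, for $b=0,1$. The tiles of an encoder cover must
share $u$, and those of a decoder cover must share $v$. A common cover therefore uses
a constant input and has mean cost $1/2$. By Remark~\ref{rem:scalar} in
Appendix~\ref{app:main}, every sufficiently reliable symbol-by-symbol encoder pays
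this cost.

The four cost-free tiles have $B_t=\{s:s(u)=v\}$ and $D_t=\{y:y(v)=u\}$. Grouped by
$u$ they form two encoder covers, and grouped by $v$ they form two decoder covers.
Weight $1/2$ on each thus satisfies \eqref{eq:true}, and cost zero is achievable.

Here the trellis code is explicit. Except with probability $2^{-n}$, the map
$S_n\circ\dots\circ S_1$ is constant. The encoder takes its value as $u_1$, sets
$u_{i+1}=S_i(u_i)$, and sends $X_i=(u_i,u_{i+1})$. Then $u_{n+1}=u_1$ and
$Y_i(u_{i+1})=u_i$. If $Y_1\circ\dots\circ Y_n$ is constant, its value is $u_{n+1}$,
and the decoder recovers all the $u_i$ in a backward pass. By \eqref{eq:NQ} below with
$N=2$, the error probability is at most $3\cdot2^{-n}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion on the Exact-cover Condition}\label{sec:disc}

\subsection{Operational View}
The left side of \eqref{eq:cond} is the rate that the second stage has to spare. If
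it can be made positive, even on a small fraction of the block, the spare bits remove
any ambiguity about $X^n$. On a critical channel nothing can be spared. Each input
sequence must then be used on a set of states that is almost a union of products of
tiles, and these sets must fit together with almost no gaps or overlaps. The
converse shows that long blocks do not make this easier. They help in one way only,
by freeing the encoder and the decoder from using the same cover.

\subsection{Converse View}
Fano's inequality records only that $H(X^n|Y^n)=o(n)$, which remains true when a link
of $o(n)$ bits is needed for decoding. By Proposition~\ref{prop:link}, a converse that
tolerates such a link cannot improve on \eqref{eq:Cstar}. The connection between
small links and the dependence of capacity on the error probability is studied for
networks by Kosut and Kliewer \cite{KK}.

\subsection{Nearly Critical Channels}
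Criticality is an exact property, but its effect persists at finite blocklength. Let
the triangle channel also reveal each $X_i$ with probability $\theta>0$. It is no
longer critical, and its capacity under $\K_0$ is at least one. However, nothing is
revealed with probability at least $1-n\theta$. The bound \eqref{eq:finite} below, with
$\beta=5/6$, therefore holds with $n\theta$ added to its right side. At a fixed positive
rate, small tolerance, and small failure probability, the blocklength must be at least of
order $1/\theta$, apart from the bounded range of lengths in which the last term of
\eqref{eq:finite} is not yet small.

\section{Conclusion}\label{sec:concl}
We determined the capacity of finite-alphabet channels with action-dependent states and
reversible input under any closed convex constraint on the joint type. The two-stage coding
condition is sufficient on channels that are not critical. On critical channels it has to be
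replaced by membership in two exact-cover polytopes. It is sufficient again if error
probability $1/2$ or an unbounded link is allowed. For general critical channels, we have not
determined $C_\epsilon$ for $0<\epsilon<1/2$, nor the capacity with a link of fixed size $L\ge2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendices
\section{An Upper Bound for All Error Probabilities}\label{app:upper}

\begin{lemma}\label{lem:upper}
For every channel and $0\le\epsilon<1$, we have $C_\epsilon(\K)\le C^*(\K)$. This also holds
with a link such that $\log L_n=o(n)$.
\end{lemma}

\begin{IEEEproof}
For any pmf of $(A,S,X,Y)$, the chain rule gives
\begin{equation}\label{eq:ident}
 \Delta=H(Y|A)+H(S|A,X,Y)-H(S|A)-H(Y|A,S,X),
\end{equation}
and $J$ is the same expression with $H(Y)$ in place of $H(Y|A)$. Fix a joint type $\pi$ of
$(a^n,s^n,x^n,y^n)$, and evaluate entropies under $\pi$. We use the standard bounds on types
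\cite{CK}. A triple $(m,s^n,y^n)$ that produces $\pi$ has probability at most
$|\mathcal M|^{-1}2^{-n[H(S|A)+H(Y|A,S,X)]}$. If decoding is correct, $(y^n,\ell)$ determines
$m$, $a^n$, and $x^n$. Hence there are at most $L_n2^{n[H(Y)+H(S|A,X,Y)]}$ correctly decoded
triples of this type, and at most $L_n2^{n[H(Y|A)+H(S|A,X,Y)]}$ for each $m$. It follows that
\begin{equation}\label{eq:type}
 \Pr(\text{correct decoding, type }\pi)\le
 L_n\min\big\{2^{nJ(\pi)}/|\mathcal M|,\ 2^{n\Delta(\pi)}\big\}.
\end{equation}

The states are independent given $M$, and the outputs are independent given $(M,S^n)$. By
Chebyshev's inequality, with probability tending to one, all the differences
$\pi(a,s)-\pi(a)P(s|a)$ and $\pi(a,s,x,y)-\pi(a,s,x)W(y|a,s,x)$ are at most $n^{-1/3}$ in
absolute value. Let $R$ be $\epsilon$-achievable, and take codes with tolerances
$\delta_n\to0$. There are polynomially many types. So some type $\pi_n$ has these properties,
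lies within $\delta_n$ of $\K$, and makes the left side of \eqref{eq:type} at least
$n^{-O(1)}$. Any limit point $\nu$ of $(\pi_n)$ is an input distribution in $\K$ with
$J(\nu)\ge R$ and $\Delta(\nu)\ge0$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{th:main}}\label{app:main}

\subsection{Proof of Part (a)}
We use the following result of \cite[App.~D-A]{KOS}. If $\Delta(\nu)>0$, there are codes with
rate arbitrarily close to $J(\nu)$ for which, with probability tending to one, $(M,X^n)$ is
decoded correctly and the type of $(A^n,S^n,X^n)$ is within any prescribed distance of the
marginal of $\nu$.

Since the channel is not critical, some action $a$ and two inputs give different averaged output
pmfs. Let $\nu'$ use $A=a$ and choose between these inputs uniformly and independently of $S$.
Then $\Delta(\nu')>0$. On the convex set of input distributions, the first two terms of
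\eqref{eq:ident} are concave and the last two are linear. If $\nu$ attains \eqref{eq:Cstar}, then
$(1-\theta)\nu+\theta\nu'$ therefore has $\Delta>0$ for $0<\theta<1$. It lies within $\theta$ of
$\K$, and its value of $J$ tends to $C^*(\K)$ as $\theta\to0$. So $C_0(\K)\ge C^*(\K)$, and
Lemma~\ref{lem:upper} completes the proof. \hfill$\blacksquare$

\subsection{Achievability Proof of Part (b)}\label{app:ach}
From now on the channel is critical. The statement about $C^*$ follows from Lemma~\ref{lem:frac}.
Let $p_{\min}$ be the smallest positive entry of $P$ and $Q$.

\textit{Reduction to the Second Stage}: A \emph{second-stage code} for a fixed $a^n$ is a pair of
maps $f,g$ with $X^n=f(S^n)$ and $\hat X^n=g(Y^n)$. For later use we also allow a link of fixed size
$L$, in which case $\hat X^n=g(Y^n,\ell(S^n))$. Having no link means $L=1$. For every $y^n$ and $l$,
\begin{equation}\label{eq:dom}
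 \Pr\big(Y^n=y^n,\ \ell=l,\ \hat X^n=X^n\big)\le Q^n(y^n|a^n).
\end{equation}
Indeed, on this event the input is the fixed sequence $x^n=g(y^n,l)$, and the sum of
$\prod_i\mu_{a_i,x_i}(s_i,y_i)$ over all $s^n$ is $Q^n(y^n|a^n)$.

As action sequences, take a constant-composition code for the memoryless channel $Q$ with composition
tending to $P_A$, rate at least $I(P_A,Q)-\delta$, and error probability $\lambda_n\to0$ \cite{CK}. Its
codewords are permutations of each other, so one second-stage code serves for all of them. The decoder
first decodes the message as it would for $Q$, and then applies the second-stage decoder of that
codeword. By \eqref{eq:dom}, the probability that the second-stage decoder of the true codeword is right
while the message is decoded wrongly is at most $L\lambda_n$. It remains to construct second-stage codes
with the required type.

Positions with different actions can be coded separately. So we fix one action, drop it from the
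notation, and let $w\in\Pe\cap\Pd$. This polytope has rational vertices, and the constraint has a
tolerance, so we may assume that $w$ is rational. There are then encoder covers $F_1,\dots,F_N$ and
decoder covers $G_1,\dots,G_N$, with repetitions allowed, such that
\begin{equation}\label{eq:decomp}
 Nw=\sum_{j=1}^N 1_{F_j}=\sum_{j=1}^N 1_{G_j}.
\end{equation}

Suppose first that one of these two lists consists of common covers. Use its members cyclically. At each
position, the encoder sends the input of the tile that contains $S_i$. The output lies in the same tile,
and so the decoder identifies it. There are no errors, and the type converges to that of $\nu_w$.

Otherwise, some $G_k$ is not an encoder cover. Every tile satisfies $P(B_t)=Q(D_t)$, since both equal
$\mu_{x_t}(B_t\times D_t)$. Hence $\sum_{t\in G_k}P(B_t)=1$. If these sets $B_t$ were disjoint, they would
cover all the states. Thus there are
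\begin{equation}\label{eq:overlap}
 \text{distinct tiles } t',t''\in G_k \text{ and a state } s^*\in B_{t'}\cap B_{t''}.
\end{equation}
In the same way, some $F_j$ contains two distinct tiles with a common output.

\textit{Codebook Generation}: The trellis has $n$ independent sections, each joining a left copy of $[N]$
to a right copy. In a section, assign $F_1,\dots,F_N$ to the left nodes and $G_1,\dots,G_N$ to the right
nodes by independent uniform permutations. By \eqref{eq:decomp}, a tile $t$ belongs to the covers of $Nw(t)$
left nodes and $Nw(t)$ right nodes. Join these nodes by a uniform perfect matching, independently for each
$t$, and label its edges by $t$.

A path with labels $t_1,\dots,t_n$ \emph{fits} $s^n$ if $s_i\in B_{t_i}$ for all $i$, and it \emph{fits}
$y^n$ if $y_i\in D_{t_i}$ for all $i$. Exactly $N$ paths fit a given $s^n$, one from each initial node.
Exactly $N$ paths fit a given $y^n$, one into each final node. We say that $s^n$ \emph{synchronizes} if its
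$N$ paths have the same final node, and that $y^n$ \emph{synchronizes} if its $N$ paths have the same initial
node. In either case exactly one of the $N$ paths is \emph{closed}, that is, has equal initial and final nodes.

\textit{Encoding and Decoding}: If $S^n$ synchronizes, the encoder sends the inputs $x_{t_1},\dots,x_{t_n}$
of its closed path. If $Y^n$ synchronizes, the decoder outputs the inputs of its closed path. In the other
cases they use an arbitrary sequence.

\textit{Analysis of the Error Probability}: The encoder's path fits $Y^n$ with probability one. If both
sequences synchronize, it is therefore the decoder's path as well.

Follow two of the paths that fit $S^n$, and suppose that they enter section $i$ at different nodes. The
section and $S_i$ are independent of the past. The tiles in \eqref{eq:overlap} have positive weight and share
a state, so they belong to two different members of the list $F_1,\dots,F_N$. With probability at least
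$N^{-2}$, the two nodes receive these two covers. Given this, with probability at least $N^{-2}$, their edges
labeled $t'$ and $t''$ both lead to the node that received $G_k$. If also $S_i=s^*$, the two paths meet, and
they stay together afterwards. Comparing one path with each of the others, we obtain
\[
 \Pr(S^n\text{ does not synchronize})\le\xi_n,\qquad
 \xi_n=(N-1)\big(1-p_{\min}N^{-4}\big)^n,
\]
on average over the trellis. The construction is symmetric under reversal. So the same bound holds for a
sequence drawn from $Q^n$ independently of the trellis. For each fixed trellis, the actual output satisfies
\begin{equation}\label{eq:NQ}
 \Pr(S^n\text{ synchronizes},\ Y^n=y^n)\le
 \sum_{\text{paths fitting }y^n}\ \prod_{i=1}^n\ \sum_{s\in B_{t_i}}\mu_{x_{t_i}}(s,y_i)
 =N\,Q^n(y^n).
\end{equation}
The average error probability is thus at most $(N+1)\xi_n\to0$.

For the type, consider the path that fits $S^n$ from a fixed initial node. At each step, the cover of its
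current node is uniform on the list $F_1,\dots,F_N$ and independent of the past and of $S_i$. Hence the pairs
$(S_i,x_{t_i})$ are i.i.d.\ with the $(S,X)$-marginal of $\nu_w$. By the law of large numbers and a union bound,
with probability tending to one all $N$ paths have type within $\delta$ of this marginal. This includes the
encoder's path. Some trellis performs at least as well as the average. \hfill$\blacksquare$

\subsection{Converse Proof of Part (b)}
We use two facts about maximal correlation \cite{Wits}. A pair of finite random variables whose bipartite
support graph is connected has maximal correlation less than one; it is taken to be zero if one variable is
constant. If independent pairs $(S_i,Y_i)$ each have maximal correlation at most $\rho$, then so does
$(S^n,Y^n)$. In that case, all real functions $u$ and $v$ satisfy
\begin{equation}\label{eq:wits}
 E\big(u(S^n)-v(Y^n)\big)^2\ge\Var u+\Var v-2\rho\sqrt{\Var u\,\Var v}\ge(1-\rho)(\Var u+\Var v).
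\end{equation}
Let $\rho<1$ be the largest maximal correlation of any $\mu_{a,x}$ conditioned on one of its tiles, and put
$\kappa=2/((1-\rho)p_{\min}^2)$.

\begin{lemma}\label{lem:rigid}
Let a second-stage code for $a^n$, without a link, have $\Pr(\hat X^n\ne X^n)=e$. For every position $i$ there
are $w'\in\Pe(a_i)$ and $w''\in\Pd(a_i)$ such that the pmf of $(S_i,X_i,Y_i)$ is within $(\kappa+1)e$ of both
$\nu_{a_i,w'}$ and $\nu_{a_i,w''}$.
\end{lemma}

\begin{IEEEproof}
In this proof $s,x,y$ denote sequences. Let $\mu_x=\prod_i\mu_{a_i,x_i}$, and write $E_x$ and $\Var_x$ for moments
under $\mu_x$. Its marginals are $P^n(\cdot|a^n)$ and $Q^n(\cdot|a^n)$ for every $x$. Put $u_x(s)=1\{f(s)=x\}$ and
$v_x(y)=1\{g(y)=x\}$. Then
\[
 \sum_xE_xu_x=\sum_xE_xv_x=1,\qquad \sum_xE_x[u_xv_x]=1-e .
\]
Thus the true pmf $\mu_x(s,y)u_x(s)$ of $(S^n,X^n,Y^n)$ is at distance $e$ from the \emph{reverse} pmf
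$\mu_x(s,y)v_x(y)$, and $\sum_xE_x(u_x-v_x)^2=2e$.

Under $\mu_x$, let $T_j$ be the tile of $x_j$ that contains $(S_j,Y_j)$. It is a function of $S_j$ alone and also of
$Y_j$ alone. Given $T^n$, the pairs $(S_j,Y_j)$ are independent with connected supports. Applying \eqref{eq:wits}
conditionally gives
\[
 \sum_xE_x\big[\Var_x(u_x|T^n)+\Var_x(v_x|T^n)\big]\le\frac{2e}{1-\rho}.
\]
Since $(T_i,S_{-i})$ determines $T^n$, and further conditioning does not increase the mean conditional variance,
\begin{equation}\label{eq:var}
 \sum_xE_x\Var_x(u_x|T_i,S_{-i})\le\frac{2e}{1-\rho}.
\end{equation}

Call $s_{-i}$ \emph{bad} if there are a sequence $x$, a tile $t$ of $x_i$, and states $\sigma,\sigma'\in B_t$ such that
$f(\sigma,s_{-i})=x\ne f(\sigma',s_{-i})$. A bad $s_{-i}$ contributes at least
\[
 \Pr(S_{-i}=s_{-i})\,P(B_t|a_i)\,\frac{P(\sigma|a_i)P(\sigma'|a_i)}{P(B_t|a_i)^2}
 \ \ge\ \Pr(S_{-i}=s_{-i})\,p_{\min}^2
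\]
to the left side of \eqref{eq:var}. Hence $\Pr(S_{-i}\text{ is bad})\le\kappa e$.

Suppose that $s_{-i}$ is not bad. For $\sigma\in\mathcal S_{a_i}$, let $t(\sigma)$ be the tile that contains $\sigma$ and
belongs to the $i$th symbol of $f(\sigma,s_{-i})$. Then $t(\sigma')=t(\sigma)$ for every $\sigma'\in B_{t(\sigma)}$. So the
set $F(s_{-i})$ of all the tiles $t(\sigma)$ is an encoder cover. Given $S_{-i}=s_{-i}$, the pmf of $(S_i,X_i,Y_i)$ is
$\nu_{a_i,w}$ with $w=1_{F(s_{-i})}$. For bad $s_{-i}$, let $F(s_{-i})$ be any encoder cover. Then
$w'=E\,1_{F(S_{-i})}$ lies in $\Pe(a_i)$, and the true pmf of $(S_i,X_i,Y_i)$ is within $\kappa e$ of $\nu_{a_i,w'}$.

Under the reverse pmf, $Y^n$ has pmf $Q^n(\cdot|a^n)$, the input is $g(Y^n)$, and each $S_j$ is drawn from
$\mu_{a_j,X_j}(\cdot|Y_j)$. The same argument with $v_x$ and $Y_{-i}$ gives $w''\in\Pd(a_i)$ such that the reverse pmf of
$(S_i,X_i,Y_i)$ is within $\kappa e$ of $\nu_{a_i,w''}$. Returning to the true pmf adds at most $e$.
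\end{IEEEproof}

\begin{remark}\label{rem:scalar}
Suppose that each $X_i$ is a function of $S_i$ alone and that $e<1/\kappa$. Badness then does not depend on $s_{-i}$, so no
$s_{-i}$ is bad, and position $i$ uses a single encoder cover $F$. The pmf of $Y_i$ is
$Q(y|a_i)\,|\{t\in F:y\in D_t\}|$, and it is within $e<p_{\min}$ of $Q(\cdot|a_i)$. Every one of these counts is therefore
positive, and so equal to one. Thus $F$ is a common cover.
\end{remark}

Now let $R$ be $0$-achievable. Take codes with rate at least $R-\delta_n$ that fail at tolerance $\delta_n$ with probability at
most $\delta_n$, where $\delta_n\to0$. Let $\bar\nu_n$ be the expected joint type of $(A^n,S^n,X^n,Y^n)$, and let $P_n$ be its
action marginal. Since $\K$ is convex, the $(A,S,X)$-marginal of $\bar\nu_n$ is within $2\delta_n$ of $\K$.

For each $m$, the pair $(f_{\rm X}(m,\cdot),g_{\rm X})$ is a second-stage code for $f_{\rm A}(m)$. Apply Lemma~\ref{lem:rigid}, and
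for each action $a$ average the resulting weights over the pairs $(m,i)$ at which $a$ is used. The polytopes are convex and
$\nu_{a,w}$ is linear in $w$. We thus get $w'_{a,n}\in\Pe(a)$ and $w''_{a,n}\in\Pd(a)$ such that $\bar\nu_n$ is within
$(\kappa+1)\delta_n$ of both $P_n(a)\nu_{a,w'_{a,n}}$ and $P_n(a)\nu_{a,w''_{a,n}}$.

Pass to a subsequence along which all these quantities converge, with limits $\nu$, $P_A$, $w'_a$, and $w''_a$. The map
$w\mapsto\nu_{a,w}$ is injective, so $w'_a=w''_a$ whenever $P_A(a)>0$. Hence $\nu\in\K$ has the form \eqref{eq:gen} with weights
satisfying \eqref{eq:true}.

Finally, sum \eqref{eq:dom} over the decoding set of each message. This shows that $(f_{\rm A},g_{\rm M})$ has error probability at
most $\delta_n$ when used on the memoryless channel $Q$. Fano's inequality and the concavity of mutual information give
$(1-\delta_n)\log|\mathcal M|\le nI(P_n,Q)+1$. Therefore $R\le I(P_A,Q)$. \hfill$\blacksquare$

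%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorem \ref{th:half} and Proposition \ref{prop:link}}\label{app:half}

\subsection{Proof of Theorem \ref{th:half}(a) and Proposition \ref{prop:link}}
Both converses follow from Lemma~\ref{lem:upper}. By Theorem~\ref{th:main}(a), we may assume that the channel is critical. We show
that $C^*(\K)$ is $1/(L+1)$-achievable with a link of fixed size $L$. The case $L=1$ gives the theorem, and arbitrarily large $L$
gives the proposition.

Let $P_A$ and $w_a\in\Pf(a)$ attain $C^*(\K)$. By the reduction in Appendix~\ref{app:ach}, we need only a second-stage code for a
sequence $a^n$ with type tending to $P_A$. Give each sequence of tiles $\tau=(t_1,\dots,t_n)$ the weight
$w(\tau)=\prod_iw_{a_i}(t_i)$, and let $x_\tau$ be its sequence of inputs. By \eqref{eq:frac}, the sequences that fit a given $s^n$
have total weight one, and so do those that fit a given $y^n$.

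Independently for each $\tau$ of positive weight, draw an exponential time of rate $w(\tau)$ and a uniform color in $[L]$. The encoder
takes the earliest $\tau$ that fits $S^n$, sends $x_\tau$, and passes its color over the link. The decoder takes the earliest sequence of
that color that fits $Y^n$.

Fix $s^n$, $y^n$, and a sequence $\tau$ that fits both. Let $Z$ be the total weight of the sequences that have the color of $\tau$ and fit
$y^n$ but not $s^n$. Then $EZ\le1/L$. By Jensen's inequality, the probability that the encoder selects $\tau$ on $s^n$ and the decoder
then selects it on $y^n$ is
\[
 E\Big[\frac{w(\tau)}{1+Z}\Big]\ge\frac{L}{L+1}\,w(\tau).
\]
Multiply by $\mu_{x_\tau}(s^n,y^n)$ and sum over all such $(s^n,y^n,\tau)$. The average probability of correct decoding is at least
$L/(L+1)$. Moreover, given $S^n$, the encoder selects a fitting $\tau$ with probability $w(\tau)$. On average over the code, the pairs
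$(S_i,X_i)$ are therefore independent with the marginals of $\nu_{a_i,w_{a_i}}$. So the constraint is violated with vanishing
probability, and some choice of times and colors fails with probability at most $1/(L+1)+o(1)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:half}(b)}
Let $2\le r<q$. In Example~1, let $\Omega$ be the set of $r$-subsets of $[q]$, and let window $j$ consist of the subsets that contain
$j$. Each level lies in $r$ windows, so $C^*(\K_0)=1$. Each window contains a fraction $p=r/q$ of $\Omega$.

\textit{One Symbol}: The fraction of levels with smallest element $j$ is $pz_j$, where
\[
 z_j=\binom{q-j}{r-1}\Big/\binom{q-1}{r-1}\le(1-b)^{j-1},\qquad b=\frac{r-1}{q}.
\]
By symmetry, any $k$ windows cover a fraction $p(z_1+\dots+z_k)$ of $\Omega$. Take disjoint subsets of the windows, one in each, containing
fractions $\alpha_1,\dots,\alpha_q$ of $\Omega$. Then $(\alpha_j)$ is weakly majorized by $(pz_j)$, and so
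\begin{equation}\label{eq:major}
 \frac1p\sum_j\alpha_j^2\ \le\ \beta\triangleq p\sum_jz_j^2\ \le\ \frac{r}{(r-1)(2-b)} .
\end{equation}
For $q=r^2$, the right side tends to $1/2$ as $r\to\infty$. Choose $r$ so that $\beta<1-\epsilon$. (The triangle channel is the case $q=3$,
$r=2$, for which $\beta=5/6$.)

\textit{One Position of a Block}: Consider any second-stage code without a link, and a position with $a_i=1$. For an input sequence $x$, let
$\alpha(x,s_{-i})$ be the fraction of levels $\sigma\in\Omega$ with $\sigma\in x_i$ and $f(\sigma,s_{-i})=x$. Define $\alpha'(x,y_{-i})$ in the
same way from $g$. On $x_i\times x_i$ we have $\mu_{1,x_i}=1/(p|\Omega|^2)$. Hence
\begin{align}
 \Pr(\hat X^n=X^n,\ S_i\in X_i)
 &=\frac1p\sum_xE_x\big[\alpha(x,S_{-i})\,\alpha'(x,Y_{-i})\big]\nonumber\\
 &\le\frac1{2p}\sum_xE_x\big[\alpha(x,S_{-i})^2+\alpha'(x,Y_{-i})^2\big]\ \le\ \beta .\label{eq:beta}
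\end{align}
For the last step, the pmfs of $S_{-i}$ and of $Y_{-i}$ under $\mu_x$ do not depend on $x$, so the sum can be moved inside the expectations.
Merging the terms with the same $x_i$ can only increase a sum of squares, and \eqref{eq:major} then applies.

\textit{The Whole Code}: Fix $\delta<\eta<1/2$. Call a message \emph{light} if its action sequence has fewer than $\eta n$ ones, and
\emph{heavy} otherwise. There are at most $2^{nh(\eta)}$ light action sequences, and the decoding sets of different messages are disjoint. So,
allowing a link of size $L$ for later use, \eqref{eq:dom} gives
\begin{equation}\label{eq:light}
 \Pr(M\text{ is light, correct decoding})\le L\,2^{nh(\eta)}/|\mathcal M| .
\end{equation}
If the code does not fail at tolerance $\delta$, at most $\delta n$ programmed cells are missed. For a heavy message, $S_i\in X_i$ then holds at a
fraction at least $1-\delta/\eta$ of the positions with $a_i=1$. Averaging \eqref{eq:beta} over these positions and adding \eqref{eq:light} with
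$L=1$, we obtain
\begin{equation}\label{eq:finite}
 \Pr(\text{no failure})\le\frac{\beta}{1-\delta/\eta}+\frac{2^{nh(\eta)}}{|\mathcal M|}.
\end{equation}
If some $R>0$ were $\epsilon$-achievable, we could choose $\eta$ with $h(\eta)<R$, let $n\to\infty$, and then let $\delta\to0$. This would give
$1-\epsilon\le\beta$, a contradiction. Rate zero is achieved by leaving all cells blank, so $C_\epsilon(\K_0)=0$. \hfill$\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition \ref{prop:bounded}}\label{app:bounded}
Suppose that $R>0$ is $0$-achievable. Choose $0<\eta<1/2$ with $h(\eta)<R$, and $k$ with $L(2/3)^k\le1/2$. Condition on a heavy message $m$, and let
$e_m$ be its failure probability at tolerance $\delta$. By averaging over the $k$-subsets of the programmed positions, we find one, $I$, for which
the event $\mathcal H=\{S_i\in X_i\text{ for all }i\in I\}$ satisfies
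\[
 \Pr(\mathcal H)\ge1-e_m-k\delta/\eta .
\]
Let $\mathcal G\subseteq\mathcal H$ be the event that the decoder would output $X^n$ if $Y_I$ were replaced by any point of the box
$\prod_{i\in I}X_i$. On $\mathcal H$, given $S^n$ and the outputs $Y_{I^c}$ outside $I$, the vector $Y_I$ is uniform on this box of $2^k$ points.
Hence $\Pr(\mathcal H\setminus\mathcal G)\le2^ke_m$.

Any two windows of the triangle channel intersect, and therefore so do any two boxes. For each value $(l,y_{I^c})$ of $(\ell,Y_{I^c})$, at most one
input sequence $x$ is thus compatible with $\mathcal G$. Its contribution to $\Pr(\mathcal G)$ is at most
\[
 \mu_x\big(S_i\in x_i\text{ for all }i\in I,\ Y_{I^c}=y_{I^c}\big)=(2/3)^k\prod_{i\notin I}Q(y_i|a_i).
\]
Summing over $(l,y_{I^c})$ gives $\Pr(\mathcal G)\le L(2/3)^k\le1/2$. Combining the three bounds,
\[
 (2^k+1)\,e_m\ge1/2-k\delta/\eta
\]
for every heavy message. Together with \eqref{eq:light}, this keeps the failure probability above a positive constant for all small $\delta$ and
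large $n$, which is a contradiction. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Weissman} T.~Weissman, ``Capacity of channels with action-dependent states,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, pp.~5396--5411, 2010.
\bibitem{GP} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp.~19--31, 1980.
\bibitem{SS} O.~Sumszyk and Y.~Steinberg, ``Information embedding with reversible stegotext,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.
\bibitem{KOS} K.~Kittichokechai, T.~J. Oechtering, and M.~Skoglund, ``Coding with action-dependent side information and additional reconstruction requirements,'' arXiv:1202.1484, 2012.
\bibitem{CM} C.~Choudhuri and U.~Mitra, ``Action dependent strictly causal state communication,'' arXiv:1202.0934, 2012.
\bibitem{AS} B.~Ahmadi and O.~Simeone, ``On channels with action-dependent states,'' arXiv:1202.4438, 2012.
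\bibitem{LeTreust} M.~Le~Treust, ``Joint empirical coordination of source and channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~8, 2017.
\bibitem{Scarlett} J.~Scarlett, ``On the dispersions of the Gel'fand--Pinsker channel and dirty paper coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015.
\bibitem{LiLi} X.~Li and C.~T. Li, ``New second-order achievability bounds for coding with side information via type deviation convergence,'' arXiv:2510.20241, 2025.
\bibitem{CPC} P.~Cuff, H.~H. Permuter, and T.~M. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4181--4206, 2010.
\bibitem{GK} P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, no.~2, pp.~149--162, 1973.
\bibitem{Wits} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, no.~1, pp.~100--113, 1975.
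\bibitem{MaWolf} H.~H. Ma and J.~K. Wolf, ``On tail biting convolutional codes,'' \emph{IEEE Trans. Commun.}, vol.~34, no.~2, pp.~104--111, 1986.
\bibitem{LM} D.~Lind and B.~Marcus, \emph{An Introduction to Symbolic Dynamics and Coding}. Cambridge Univ. Press, 1995.
\bibitem{KT} J.~Kleinberg and \'E.~Tardos, ``Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields,'' \emph{J. ACM}, vol.~49, no.~5, pp.~616--639, 2002.
\bibitem{LA} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, pp.~2624--2651, 2021.
\bibitem{KW} P.~Kuang and Y.~Wang, ``Covering the ternary cube by binary subcubes,'' arXiv:2608.13252, 2026.
\bibitem{BJ} D.~Barnes and S.~Jaffe, ``Cubes in the torus,'' arXiv:2608.16883, 2026.
\bibitem{Edmonds} J.~Edmonds, ``Maximum matching and a polyhedron with 0,1-vertices,'' \emph{J. Res. Nat. Bur. Standards}, vol.~69B, pp.~125--130, 1965.
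\bibitem{Karp} R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972, pp.~85--103.
\bibitem{KK} O.~Kosut and J.~Kliewer, ``Strong converses are just edge removal properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\end{thebibliography}

\end{document}
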